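# Instance-optimal revealing graph bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local influence bandit of Carpentier and Valko (2016), in which pulling a node of an unknown graph reveals the random set of nodes it influences. Their algorithm BARE has a regret bound governed by the detectable dimension. For undirected graphs, we replace this bound by a smaller quantity, the *revelation cost*, and give an efficient algorithm that attains it up to logarithmic factors. We prove a matching local minimax lower bound at every horizon and around every graph whose probabilities are bounded away from one and whose largest influence exceeds a constant. On some graphs with $d$ nodes, the guarantee for $n\le d$ rounds improves from $dn$ to $\tilde O(dn^{1/4})$. We also determine the minimax regret for undirected graphs, up to logarithmic factors. For general directed graphs, we improve the guarantee of BARE with no additional logarithmic factor.

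## 1 Introduction

An advertiser who gives a product to one member of a social network can often see who buys it as a result, even when the network itself is hidden. Carpentier and Valko (2016) modeled this as a bandit problem whose arms are the $d$ nodes. Their algorithm BARE pulls nodes uniformly, keeps those that are influenced most often, and runs a standard bandit algorithm on them. Its guarantee is a bandit bound with $d$ replaced by the *detectable dimension* $D_\star$. To our knowledge, this has remained the best guarantee for the model.

BARE leaves information unused. When influence is mutual, pulling a few promising nodes shows where their neighbors are. Pulling those neighbors then evaluates many promising nodes at once. Whether this pays off depends on how influential the neighbors are, which $D_\star$ does not record.

We resolve this trade-off for undirected graphs. Our algorithm WIRE learns which nodes to survey and which candidates to pull directly. Up to logarithmic factors, its regret is at most the revelation cost of the graph (Theorem 2). No learner can guarantee less, even if it is told the whole graph except for a possible increase in the links of one node (Theorem 3). It follows that the regret is a vanishing fraction of the optimal reward on *every* undirected graph once $n$ exceeds $d/r_\star$ by a sufficient polylogarithmic factor, where $r_\star$ is the largest influence. For directed graphs, Theorem 1 gives a separate improvement.

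Later work on online influence maximization has treated other models. Wen et al. (2017) study cascades with semi-bandit feedback. Lugosi, Neu and Olkhovskaya (2021) use local observations and compete with a quantile of the nodes. Khim, Jog and Loh (2019) exploit symmetry in an adversarial model, where it improves their bound by a constant factor. Estimating large in-degrees or column sums from sampled rows also appears in Avrachenkov et al. (2014) and Borgs et al. (2014), where the cost is queries or running time.

The revelation cost is an allocation program in the tradition of Graves and Lai (1997). Wu, György and Szepesvári (2015) give finite-time lower bounds of this kind when the quality of the side observations is known, and Wagenmaker and Foster (2023) study general model classes. Here the quality of the side observations depends on the unknown graph, and there may be fewer rounds than arms.

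We borrow phased elimination from Even-Dar et al. (2006), and its combination with experimental design from Fiez et al. (2019). Importance weighting, Neyman's square-root allocation and the rent-or-buy rule are classical. The main new step is Lemma 1, which learns a nearly optimal design at about the cost of using it.

## 2 Local influence bandit setting

### 2.1 The problem

Let $d\ge2$, and let $M=(p_{i,j})\in[0,1]^{d\times d}$ be unknown and nonzero. In each round $t\le n$, the learner pulls a node $k_t$ and observes $S_t\in\{0,1\}^d$. Given the past and $k_t$, the coordinates $S_t(j)$ are independent Bernoulli variables with means $p_{k_t,j}$. The reward is $|S_t|=\sum_jS_t(j)$. Write
$$r_k=\sum_jp_{k,j},\qquad r_\star=\max_kr_k,\qquad \Delta_k=r_\star-r_k,\qquad \mathbb E[R_n]=\mathbb E\sum_{t\le n}\Delta_{k_t}.$$

The dual influence of $k$ is $r_k^\circ=\sum_jp_{j,k}$, with maximum $r_\star^\circ$. Let
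$$D(\Delta)=|\{k:r^\circ_\star-r^\circ_k\le\Delta\}|,\qquad \varepsilon_\star=\min\{\Delta_k:r_k^\circ=r_\star^\circ\}.$$
The graph is *undirected* if $M$ is symmetric, in which case $r_k^\circ=r_k$ and $\varepsilon_\star=0$.

Throughout, $L=\log(4n^2d)$, and $C$ is a universal constant that may change from line to line. Our algorithms receive only $n$ and $d$.

### 2.2 Baseline comparison: Uniform exploration followed by a bandit

For an integer $T\ge1$, set
$$\omega_T=16\sqrt{\frac{r_\star^\circ d\log(nd)}T}+\frac{144d\log(nd)}T,\qquad D_T=D(\omega_T),$$
$$B(T)=r_\star T+r_\star D_T+\sqrt{r_\star nD_T}.$$
The detectable horizon $T_\star$ is the least $T$ with $Tr_\star^\circ\ge\sqrt{D_Tnr_\star^\circ}$, or $n$ if there is none, and $D_\star=D_{T_\star}$. Theorem 2 of Carpentier and Valko (2016) states that BARE satisfies
$$\mathbb E[R_n]\le C\min\big(r_\star n,\ r_\star D_\star+\sqrt{r_\star nD_\star}+n\varepsilon_\star\big).\tag{1}$$

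**Remark 1.** Bound (1) needs the additional term $r_\star T_\star$. Its proof absorbs this term using the minimality of $T_\star$, but minimality controls $T_\star$ through $D_{T_\star-1}$, which can be much larger than $D_\star$.

No algorithm satisfies (1) as printed. Take $n=d=s^4$ with $s$ large, and let $M$ equal one on a random $s\times s$ principal block and zero elsewhere. Then $T_\star=O(s^3\log s)$ and $D_\star=s$, so (1) is $O(s^3)$. Yet any learner misses the block during the first $\lfloor s^3/2\rfloor$ rounds with probability at least $1/2$, and so has regret $\Omega(s^4)$.

We therefore take $B(T_\star)+n\varepsilon_\star$ as the bound to improve. Its minimum with $r_\star n$ has the order of (1) whenever the absorption is valid.

Our first result replaces $T_\star$ by the best exploration length.

**Theorem 1** (proof in Appendix A). *There is an algorithm such that, on every directed or undirected graph,*
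$$\mathbb E[R_n]\le C\min_{T\ge1}B(T)+n\varepsilon_\star .$$

This can already be polynomially smaller than (1), as Section 5 shows. On undirected graphs, however, it is still far from optimal.

## 3 The WIRE algorithm and results

In Sections 3 to 5, $M$ is symmetric. Consider a node $k$ with gap at most $\Delta$. There are two ways to estimate $r_k$ to precision $\Delta$.

- A *test* pulls $k$ about $1+r_\star/\Delta^2$ times.
- A *survey* with weights $w\in[1,\infty)^d$ pulls each node $j$ about $w_j/\Delta$ times on average, and records how often $k$ is influenced.

The survey estimate has variance at most of order $\Delta\,v_k(w)$, where
$$v_k(w)=\sum_j\frac{p_{j,k}}{w_j}$$
is the *load* of $k$. One survey therefore serves all nodes with load at most $\Delta$. Charging about $\Delta+\Delta_j$ for each pull of $j$ leads to the following definition.

**Definition 1.** A scale $\Delta\in(0,r_\star]$ is *relevant* if $D(\Delta)\ge2$. For such a scale, let $a_j=1+\Delta_j/\Delta$ and $c=\Delta+r_\star/\Delta$, and set
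$$\Gamma(\Delta)=\min\Big\{cD(\Delta),\ \min_{w\in[1,\infty)^d}\Big[\langle a,w\rangle+c\,\big|\{k:\Delta_k\le\Delta,\ v_k(w)>\Delta\}\big|\Big]\Big\}.$$
The **revelation cost** is
$$\mathcal C_n(M)=\sup_{\Delta\text{ relevant}}\min\big(n\Delta,\Gamma(\Delta)\big).$$

**Remark 2.** The scale $r_\star$ is relevant and $\Gamma(r_\star)\ge d$, so
$$\mathcal C_n(M)\ge\min(nr_\star,d)\ge r_\star.\tag{2}$$
Let $\bar\Delta=d^{-1}\sum_j\Delta_j$. The constant weights $w_j=r_\star/\Delta$ make every load at most $\Delta$, so
$$\Gamma(\Delta)\le\frac{r_\star d(\Delta+\bar\Delta)}{\Delta^2}\le\frac{2r_\star^2d}{\Delta^2}.\tag{3}$$

WIRE works in phases, each with a precision $h$ and an upper estimate $\rho$ of $r_\star$. It uses four *probes*, each based on fresh independent pulls. Let $N_0=\lceil2Ld/h\rceil$.

| Probe | Pulls | Output, averaged over these pulls |
|---|---|---|
| Test$(k)$ | $\lceil8L\rho/h^2\rceil$ pulls of $k$ | $\hat r_k$: mean reward |
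| Survey$(w)$ | $\lceil2048L\lVert w\rVert_1/h\rceil$ draws from $w/\lVert w\rVert_1$ | $\hat r_k$: mean of $\lVert w\rVert_1S_t(k)/w_{k_t}$ |
| Loads$(w)$ | $N_0$ uniform draws from all nodes | $\hat v_k$: mean of $dS_t(k)/w_{k_t}$ |
| Rows$(U)$ | $N_0$ uniform draws from $U$ | $\hat q_j$: mean of $S_t(j)$ |

**Algorithm 1. WIRE: Weighted influence revelator**

Start with $K=\{1,\dots,d\}$ and $\hat r_k=0$ for all $k$. For $h=d/2,d/4,\dots$, run the following phase, stopping when the $n$ rounds are used.

1. If $|K|=1$, pull the remaining node until the end.
2. Set $g_k=h$ for $k\in K$. Eliminated nodes keep their last value of $g$. Set
$$\hat a_j=g_j/h,\qquad \hat A=\textstyle\sum_j\hat a_j,\qquad \rho=\max_{k\in K}\hat r_k+2h,\qquad \hat c=h+\rho/h.$$
3. If $\hat c|K|\le\hat A$, test every node of $K$ and go to step 6.
4. Set $W=K$, $w=(1,\dots,1)$ and $m=\rho$. While $m>512h$, run one *level*: set $U=W$, repeat (a) and (b) until $U$ is empty, and then halve $m$.
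   - (a) Run Rows$(U)$. Let $u\ge0$ minimize $\langle\hat a,u\rangle$ subject to $\sum_j\hat q_j/(w_j+u_j)\le m/128$.
   - (b) If $\langle\hat a,u\rangle>\hat c|U|$, test every node of $U$, remove these nodes from $W$, and empty $U$. Otherwise, set $w\gets w+u$, run Loads$(w)$, and set $U\gets\{k\in U:\hat v_k>m/8\}$.
5. Run Survey$(w)$ and use it to update $\hat r_k$ for $k\in W$.
6. Set $K\gets\{k\in K:\hat r_k\ge\max_{j\in K}\hat r_j-3h\}$.

*Budget rule.* In steps 3 to 5, a pull of $j$ has *charge* $g_j$. If the next pull would take the total charge of the phase above $nh$, stop exploring and pull any node of $K$ until the end.

The program in (a) is solved by $w_j+u_j=\max\big(w_j,\lambda\sqrt{\hat q_j/\hat a_j}\big)$ with the least feasible $\lambda\ge0$. Thus WIRE runs in polynomial time.

Our main result is the following.

**Theorem 2** (proof in Section 4). *On every undirected graph and for every $n$, WIRE satisfies*
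$$\mathbb E[R_n]\le CL^4\,\mathcal C_n(M).$$

**Remark 3.** We always have $\mathcal C_n(M)\le\min\big(r_\star n,\min_TB(T)\big)$. Indeed, if $\Delta\ge\omega_T$, then (3) gives $\Gamma(\Delta)\le r_\star T$. If $\Delta<\omega_T$, then $\min(n\Delta,cD(\Delta))\le r_\star D_T+\sqrt{r_\star nD_T}$.

To state the lower bound, fix $\kappa\in(0,1/2]$. A symmetric probability matrix $M'$ is a *promotion* of node $k$ if:

- $M'\ge M$ entrywise, and $M'$ equals $M$ outside row and column $k$;
- the added influence $s=r'_k-r_k$ lies in $(0,3r_\star]$;
- $r'_k-r'_j\ge\kappa s/2$ for all $j\ne k$.

Let $\mathcal N(M)$ consist of $M$ and all its promotions.

**Theorem 3** (proof in Appendix B). *Let $M$ be symmetric, with entries at most $1-\kappa$ and $r_\star\ge2/\kappa$. For every $n$,*
$$C_\kappa^{-1}\,\mathcal C_n(M)\ \le\ \inf\ \sup_{M'\in\mathcal N(M)}\mathbb E_{M'}[R_n]\ \le\ C_\kappa L^4\,\mathcal C_n(M),$$
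*where $C_\kappa$ depends only on $\kappa$. The infimum is over all strategies, including those that know $M$. WIRE attains the upper bound without this knowledge.*

**Corollary 1** (proof in Appendix C). *Let $16\le r\le d$. The minimax regret over undirected graphs with $r_\star\le r$ lies between $\Psi/C$ and $CL^4\Psi$, where*
$$\Psi=\min\Big(rn,\ \big(r\min(n,d)\big)^{2/3}d^{1/3}+\sqrt{rnd}\Big).$$

## 4 Proof of Theorem 2

**Concentration.** Let $Y$ be a sum of independent variables in $[0,b]$, with mean $\mu$ and variance $\sigma^2$. Bernstein's inequality and $\sigma^2\le b\mu$ give, with probability at least $1-2e^{-L}$,
$$|Y-\mu|\le\sqrt{2\sigma^2L}+\tfrac23bL\le\tfrac12\mu+2bL.\tag{4}$$
Apply this, conditionally on the past, to every output and to the total charge of every probe. An interrupted probe is completed with fictitious pulls for the analysis. At most $n$ probes are started, so the event $\xi$ that all these bounds hold has probability at least $1-2n(d+1)e^{-L}\ge1-1/n$. We work on $\xi$.

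We show by induction that at the start of each phase,
$$K\text{ contains all optimal nodes, and }\ |\hat r_k-r_k|\le2h,\ \ \Delta_k\le10h\ \text{ for }k\in K.\tag{5}$$
This holds for $h=d/2$. It implies $\max(r_\star,2h)\le\rho\le r_\star+4h$.

Under (5), the probes have the following accuracy.

- For Test, the summands are the individual Bernoulli coordinates. We have $\sigma^2\le h^2/(8L)$ and $b\le h/(16L)$, so $|\hat r_k-r_k|\le h$.
- For Survey, the mean is $\sum_jp_{j,k}=r_k$. We have $b\le h/(2048L)$ and $\sigma^2\le bv_k(w)$. Hence $|\hat r_k-r_k|\le h$ whenever $v_k(w)\le512h$.
- For Loads, $b\le h/(2L)$, so
$$|\hat v_k-v_k(w)|\le\tfrac12v_k(w)+h.\tag{6}$$
- For Rows, $|\hat q_j-q_j|\le q_j/2+h/d$, where $q_j=|U|^{-1}\sum_{k\in U}p_{k,j}$.

By symmetry, the average load $\bar v(w')=|U|^{-1}\sum_{k\in U}v_k(w')$ equals $\sum_jq_j/w'_j$. The bound for Rows therefore gives, simultaneously for all $w'\in[1,\infty)^d$,
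$$\Big|\sum_j\hat q_j/w'_j-\bar v(w')\Big|\le\tfrac12\bar v(w')+h.\tag{7}$$

A completed phase uses at least $1/h$ rounds, so every phase that starts has $h\ge1/(2n)$. Since $\rho\le3d$, there are $O(L)$ phases, each with $O(L)$ levels.

**Learning the weights.** Call $G$ a *certificate* for a phase if either $\hat c|K|\le G$, or there are $w^*\in[1,\infty)^d$ and $Z\subseteq K$ with
$$\langle\hat a,w^*\rangle+\hat c|Z|\le G\qquad\text{and}\qquad v_k(w^*)\le h\ \text{ for }k\in K\setminus Z.\tag{8}$$

**Lemma 1.** *Suppose that (5) holds, $|K|\ge2$, and $G$ is a certificate. Then the probes started in the phase have total charge at most $CL^3G$. If the phase reaches step 6, then $|\hat r_k-r_k|\le h$ for all $k\in K$.*

*Proof.* A test has charge at most $8L\hat c$. Either kind of certificate satisfies $G\ge\min(\hat c|K|,\hat A)$. This proves the lemma when the condition of step 3 holds. Otherwise $d\le\hat A\le G$, which we now assume.

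We claim that every $k\in W$ has $v_k(w)\le m$ at the start of each level. This holds initially because $\rho\ge r_\star$. Weights only increase, so loads only decrease. By (6), a node that leaves $U$ without being tested has load at most $2(m/8+h)\le m/2$. This proves the claim. At step 5, all loads in $W$ are therefore at most $512h$, which gives the accuracy statement.

Next, each weight update at least halves $U$. After the update, (7) gives
$$\bar v(w)\le2(m/128+h)\le m/32.$$
By (6), a node that stays in $U$ has load greater than $\frac23(m/8-h)\ge m/16$. So at most half of the nodes stay. A level thus has at most $1+\log_2d$ iterations, and the phase has $O(L^2)$.

We now show that in every iteration
$$\min\big(\langle\hat a,u\rangle,\ \hat c|U|\big)\le512G.\tag{9}$$
Suppose that $\hat c|U|>512G$. Then $\hat c|K|>G$, so (8) holds, and $|Z|<|U|/512$. Under the weights $w+w^*$, the nodes of $U\setminus Z$ have load at most $h$, and those of $U\cap Z$ have load at most $m$. By (7) and $h<m/512$,
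$$\sum_j\frac{\hat q_j}{w_j+w_j^*}\le\frac32\Big(h+\frac m{512}\Big)+h\le\frac m{128}.$$
So $w^*$ is feasible in (a), and $\langle\hat a,u\rangle\le G$. This proves (9).

Step (b) takes the cheaper option. Hence the tests have total charge $O(L^3G)$, and the final weights satisfy
$$\langle\hat a,w\rangle\le\hat A+O(L^2G)=O(L^2G).$$
The mean charges of Rows, Loads and Survey are at most $3Ld$, $3L\hat A$ and $2049L\langle\hat a,w\rangle$ respectively. Since $g_j\le d/2$, (4) bounds each actual charge by $3/2$ times its mean plus $Ld$. Summing over $O(L^2)$ iterations and one survey proves the lemma. ∎

**Elimination.** Every phase has a certificate, namely $\hat c|K|$, so the estimates at step 6 are accurate to $h$. Thus every eliminated node has gap greater than $h$, and every survivor has gap at most $5h$. This proves (5) for the next phase. It also shows that in every phase and for every node $j$,
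$$\Delta_j\le10g_j\qquad\text{and}\qquad\hat a_j\le1+\Delta_j/h.\tag{10}$$

If the budget rule applies, we count all remaining rounds as part of the current phase. They cost at most $10nh$, and by Lemma 1 the rule can apply only if $nh<CL^3G$. Together with (10), this bounds the regret of a phase with certificate $G$ by
$$20\min(nh,CL^3G).\tag{11}$$
A phase with $|K|=1$ has no regret. For the other phases, we exhibit certificates.

**First case: $10h\le r_\star$.** Let $\Delta=10h$. This scale is relevant by (5). We have $\hat a_j\le10a_j$ by (10), and $\hat c\le h+1.4\,r_\star/h\le14c$.

If $\Gamma(\Delta)=cD(\Delta)$, then $\hat c|K|\le14\Gamma(\Delta)$. Otherwise, take a minimizer $w$ in Definition 1, and set $w^*=10w$ and $Z=\{k\in K:v_k(w)>\Delta\}$. In both situations $100\Gamma(\Delta)$ is a certificate, so (11) is at most $CL^3\mathcal C_n(M)$.

**Second case: $10h>r_\star$.** Now $\hat a_j\le11$. Taking $w_j^*=10$ and $Z=\emptyset$ shows that $110d$ is a certificate. The regret of the phase is also at most $nr_\star$. By (2), it is again at most $CL^3\mathcal C_n(M)$.

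**Conclusion.** There are $O(L)$ phases, and the complement of $\xi$ contributes at most $r_\star\le\mathcal C_n(M)$ to the expected regret. This proves Theorem 2. ∎

### 4.1 Discussion

**The value of observing identities.** When only $|S_t|$ is observed, Carpentier and Valko (2016) give the rate $\min(rn,rd+\sqrt{rnd})$. They argue that observing identities does not improve the worst case. Corollary 1 shows that it does on undirected graphs with large $r$:

| Horizon | Order of $\Psi$ |
|---|---|
| $n\le d/r$ | $rn$ |
| $d/r\le n\le d$ | $(rn)^{2/3}d^{1/3}$ |
| $d\le n\le dr^{1/3}$ | $r^{2/3}d$ |
| $n\ge dr^{1/3}$ | $\sqrt{rnd}$ |

**Long horizons.** Fix a graph with a unique optimal node. Then $\mathcal C_n(M)$ is bounded in $n$, and on $\xi$ so are the numbers of phases, levels and iterations. The proof then gives regret $O_M(\log n)$, whereas (1) grows like $\sqrt n$.

## 5 Examples

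**One planted node.** Let $n\le d$. Set all probabilities to $1/4$, and raise row and column 1 by $n^{-1/4}/4$. Then $r_\star\asymp d$, and every other node has gap $\gamma=(d-1)n^{-1/4}/4$.

Since $T_\star\le3\sqrt n$, we have $\omega_{T_\star}>\gamma$ and $D_\star=d$. On the other hand, $D_T=1$ for some $T=O(\sqrt n\log(nd))$. Finally, every relevant scale is at least $\gamma\ge\bar\Delta$, so (3) gives $\mathcal C_n(M)\le2r_\star d/\gamma$. Up to logarithmic factors, the guarantees are:

| Bound (1) | Theorem 1 | Theorem 2 |
|---|---|---|
| $dn$ | $dn^{1/2}$ | $dn^{1/4}$ |

**Equal influences, different costs.** Let $n=d=2b$ be large, and split the nodes into blocks $H\ni1$ and $J$ of size $b$. Consider the following probabilities.

| | Within $H$ | Between blocks | Within $J$ |
|---|---|---|---|
| $M_1$ | $1/4$ | $0$ | $1/8$ |
| $M_2$ | $1/8$ | $1/8$ | $0$ |

In both graphs, raise the links between node 1 and $H$ by $b^{-1/3}/4$. The two graphs have the same influence vector. The nodes of $H\setminus\{1\}$ have gap $\gamma\asymp d^{2/3}$, and those of $J$ have gap at least $b/8$.

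For $M_1$ and $\gamma\le\Delta<b/8$, take weights $r_\star/\Delta$ on $H$ and $1$ on $J$. This gives $\Gamma(\Delta)=O(d^2/\gamma)$. Larger scales cost $O(d)$ by (3). Hence $\mathcal C_n(M_1)=O(d^{4/3})$.

For $M_2$, take $\Delta=\gamma$. If any node of $H$ has load at most $\gamma$, then Cauchy–Schwarz gives $\sum_{j\in J}w_j\ge b^2/(8\gamma)$, so $\langle a,w\rangle\ge b^3/(64\gamma^2)$. Testing all of $H$ instead costs at least $b\gamma$. Hence $\mathcal C_n(M_2)=\Omega(d^{5/3})$.

By Theorem 3, no quantity computed from the influences and the horizon alone, such as $D_\star$, can characterize the local minimax regret.

## 6 Conclusion

The revelation cost determines the local minimax regret on undirected graphs at every horizon, up to a factor of order $L^4$ and under the two conditions of Theorem 3. We have not optimized this factor. Probabilities close to one are covered by our upper bounds but not by the lower bound. For directed graphs, Theorem 1 keeps the term $n\varepsilon_\star$, and a graph-by-graph characterization remains open.

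## A Proof of Theorem 1

**A tail bound.** Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu^2$, each a sum of independent Bernoulli variables. Let $\hat\mu_s$ be the square root of the average of the first $s$. For $x>0$ and either sign,
$$\mathbb P\big(\exists s\ge s_0:\ \pm(\hat\mu_s-\mu)\ge x\big)\le e^{-s_0x^2}.\tag{12}$$
To see this, note that $\exp\big(\lambda\sum_{i\le s}X_i-s\mu^2(e^\lambda-1)\big)$ is a supermartingale. Choose $e^\lambda=(\mu\pm x)/\mu$. Since $\lambda\ge1-e^{-\lambda}$,
$$\lambda(\mu\pm x)^2-\mu^2(e^\lambda-1)\ge x^2,$$
and Ville's inequality gives (12). The cases where $\lambda$ is undefined are trivial or follow by a limit.

**The bandit subroutine.** We apply MOSS (Audibert and Bubeck, 2009) to the square roots of the empirical means, and adapt the analysis in Lattimore and Szepesvári (2020, Chapter 9). Given a set $K$ and a horizon $N$, let $\nu=N/|K|$. A node pulled $s$ times has index $\hat\mu_{k,s}+b_s$, where
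$$b_s=2\sqrt{\log_+(\nu/s)/s}.$$
Unpulled nodes have infinite index. The subroutine pulls a node with the largest index.

**Lemma 2.** *For any $k_0\in K$, writing $r_0=r_{k_0}$,*
$$\mathbb E\sum_{t\le N}(r_0-r_{k_t})_+\le66\big(r_0|K|+\sqrt{r_0N|K|}\big).$$

*Proof.* Let $e_k=\sqrt{r_0}-\sqrt{r_k}$ and $\zeta=\sup_s(\sqrt{r_0}-\hat\mu_{k_0,s}-b_s)_+$. Applying (12) on each block $2^i\le s<2^{i+1}$ gives
$$\mathbb P(\zeta>x)\le\sum_{i\ge0}\frac{2^{i+1}}\nu e^{-2^ix^2}\le\frac4{\nu x^2}.$$
Thus $\mathbb E\zeta\le4/\sqrt\nu$. The pulls of nodes with $e_k\le\max(2\zeta,\nu^{-1/2})$ contribute at most $9N/\sqrt\nu$ to $\mathbb E\sum_t(e_{k_t})_+$.

For any other node and $s\ge1$, pull number $s+1$ requires $b_s>e_k/4$ or $\hat\mu_{k,s}\ge\sqrt{r_k}+e_k/4$. Since $b_s\le2\sqrt\nu/s$, the first holds for at most $8\sqrt\nu/e_k$ values of $s$. By (12), the second holds for at most $16/e_k^2\le16\sqrt\nu/e_k$ values in expectation. Therefore
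$$\mathbb E\sum_t(e_{k_t})_+\le|K|\sqrt{r_0}+33\sqrt{N|K|}.$$
Conclude with $(r_0-r_k)_+\le2\sqrt{r_0}\,(e_k)_+$. ∎

**The algorithm.** It keeps the two parts of BARE but changes the stopping rule. For $T=1,2,4,\dots$, run the following stage.

1. Pull $T$ uniformly random nodes, and let $f_k$ be the fraction of these pulls that influence $k$. Set
$$K_T=\{k:\sqrt{f_k}\ge\max_j\sqrt{f_j}-2\sqrt{L/T}\}.$$
2. If $|K_T|\le T$, run the subroutine on $K_T$ with horizon $T$. Let $Y_T$ be the total reward of this *trial*.
3. If the trial took place and $TY_T\ge n|K_T|$, make a *final run*: restart the subroutine on $K_T$ with horizon $n$ and use it until the end.

**Analysis.** Choose a most influenced node $k_0$ with $r_0=r_{k_0}=r_\star-\varepsilon_\star$. Fix $T_0$ and write $D_0=D_{T_0}$. It suffices to bound the expectation of the *shortfall* $\sum_t(r_0-r_{k_t})_+$ by $CB(T_0)$. We may assume $r_0>0$. For a large constant $C_1$, let
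$$T_1=T_0+C_1\big(D_0+\sqrt{nD_0/r_0}\big).$$
Then $r_0T_1\le C_1B(T_0)$, so we may also assume $T_1<n$. This implies $D_0/r_0<n$, and hence $T_1\ge C_1D_0/r_0$.

Call a stage *accurate* if $|\sqrt{f_k}-\sqrt{r_k^\circ/d}|\le\sqrt{L/T}$ for all $k$. By (12), some stage is inaccurate with probability at most $1/n$, which contributes at most $r_0$. In an accurate stage, $k_0\in K_T$. Moreover, every member of $K_T$ has dual gap at most $8\sqrt{r_\star^\circ dL/T}\le\omega_T$, because $L\le4\log(nd)$. So $|K_T|\le D_T$.

*The final run.* If it starts in an accurate stage with $T\ge T_0$, Lemma 2 bounds its expected shortfall by $66B(T_0)$. If it starts in an accurate stage with $T<T_0$, the stopping rule gives the conditional bound $66(r_0T+\sqrt{r_0TY_T})$. A trial has expected reward at most $r_\star T$. By Jensen's inequality, stage $T$ thus contributes at most $132r_\star T$, and these contributions sum to $O(r_\star T_0)$.

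*Before the final run.* Consider an accurate stage with $T\ge T_1$ that is not cut short by the horizon. Its trial takes place, and by Lemma 2 has expected shortfall at most $66r_0T(C_1^{-1}+C_1^{-1/2})$. For large $C_1$, Markov's inequality shows that $\sum r_{k_t}\ge r_0T/2$ during the trial with probability at least $7/8$.

Also, $\mathbb E\exp\big(-Y_T+(1-e^{-1})\sum r_{k_t}\big)\le1$ and $r_0T\ge C_1$. Hence
$$\mathbb P\Big(Y_T<r_0T/4,\ \sum r_{k_t}\ge r_0T/2\Big)\le e^{-r_0T/16}\le\tfrac18.$$
With probability at least $3/4$, we therefore have $TY_T\ge r_0T^2/4\ge nD_0$, and the final run begins.

The stages with $T<T_1$ use at most $4T_1$ rounds before any final run. For later stages, the length bound $2T$ doubles, while the probability of reaching the stage through accurate stages shrinks by a factor of four. Their total expected shortfall is thus $O(r_0T_1)$. ∎

## B Proof of Theorem 3

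Write $r=r_\star$. In this appendix, $\lesssim$ hides constants that depend only on $\kappa$. Fix a strategy, and let $R$ be the supremum of its expected regret over $\mathcal N(M)$.

**The first round.** Some node $k$ is pulled first with probability at most $1/2$. Let $\theta=r/((1-\kappa)d)\le1$, and raise each link $\{k,j\}$ by $\theta(1-p_{j,k})$. The added influence is at most $\theta d\le2r$. Node $k$ now has influence at least $\theta d$, and every other node has influence at most $r+\theta$.

Since $d\ge2/\kappa$, the margin is at least $\theta(\kappa d-1)\ge\kappa\theta d/2$. So this is a promotion, and
$$R\ge\kappa r/4.\tag{13}$$

**The allocation of the strategy.** Fix a relevant scale $\Delta$, and let $\tau=\lceil8R/\Delta\rceil$. If $\tau>n$, then $n\Delta\le8R$. Otherwise, we show that $\Gamma(\Delta)\lesssim R$.

Let $N_j$ count the pulls of $j$ in the first $\tau$ rounds. Let $\mathbb P$ be the law of these rounds under $M$, and put $x_j=\mathbb E_M N_j$. By (13),
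$$X:=\sum_j(\Delta+\Delta_j)x_j\le\tau\Delta+R\lesssim R.\tag{14}$$

Let $\mathcal K=\{k:\Delta_k\le\Delta\}$. Call a vector $\delta$ *valid* if
$$\sum_j\delta_j=3\Delta\qquad\text{and}\qquad0\le\delta_j\le\min(\Delta,\kappa/2).$$
For $k\in\mathcal K$ and a valid $\delta$, raise each link $\{k,j\}$ by $\delta_j$. Node $k$ then has influence at least $r+2\Delta$, and the others have influence at most $r+\Delta$. This is a promotion. Under its law $\mathbb P'$, we have $\mathbb E'[\tau-N_k]\le R/\Delta\le\tau/8$, so
$$\mathbb P'(N_k>\tau/2)\ge3/4.\tag{15}$$
We will use the chain rule for relative entropy, together with the $\chi^2$ bound
$$\mathrm{kl}(p_{j,k},p_{j,k}+\delta_j)\le\frac2\kappa\cdot\frac{\delta_j^2}{p_{j,k}+\delta_j},\tag{16}$$
where $0/0=0$.

**First case: $\Delta\le\min(\sqrt r,\kappa r/7)$.** For $k\in\mathcal K$, we have $r_k\ge6r/7\ge3$. Hence $\delta_j=3\Delta p_{j,k}/r_k$ is valid. For all but at most one $k$, we have $\mathbb P(N_k>\tau/2)\le1/2$. For these nodes, (15), Pinsker's inequality and (16) give
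$$\frac18\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\lesssim\frac{\Delta^2}{r^2}\sum_j(x_j+x_k)p_{j,k}.$$
All row and column sums are at most $r$, so summing over $k$ yields $D(\Delta)-1\lesssim\Delta^2\tau/r$. Since $D(\Delta)\ge2$ and $c\le2r/\Delta$,
$$\Gamma(\Delta)\le cD(\Delta)\lesssim\tau\Delta\lesssim R.$$

**Second case: $\Delta>\min(\sqrt r,\kappa r/7)$.** Here $\Delta>2/7>\kappa/2$ and $c\lesssim\Delta$. Let $Z=\{k\in\mathcal K:x_k>1/2\}$. Then $c|Z|\le2c\tau\lesssim R$. If $Z=\mathcal K$, we are done.

Otherwise, take any $k\in\mathcal K\setminus Z$ and any valid $\delta$. Let $\mathbb Q$ be the law obtained by using row $k$ of $M$ and all other rows of the promotion. The laws $\mathbb Q$ and $\mathbb P'$ agree until $k$ is first pulled. Thus $\mathbb Q(N_k\ge1)\ge3/4$ by (15), whereas $\mathbb P(N_k\ge1)\le1/2$. Applying Pinsker's inequality and (16) to $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ gives
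$$\sum_j\frac{x_j\delta_j^2}{p_{j,k}+\delta_j}\ge\frac\kappa{16}.\tag{17}$$
We use (17) twice.

First, let $A=\sum_ja_j$. If $A\ge12r/\kappa$, then $\delta_j=3\Delta a_j/A\le6r/A$ is valid, and (17) gives
$$\kappa/16\le\sum_jx_j\delta_j=3X/A.$$
Hence $A\le\max(12r,48X)/\kappa\lesssim R$ in all cases.

Second, let $w_j=(6+144\Delta x_j)/\kappa$. Suppose that some $k\in\mathcal K\setminus Z$ has load $v=v_k(w)>\Delta$. Then $\delta_j=3\Delta p_{j,k}/(w_jv)$ is valid, and the left side of (17) is at most
$$\frac{9\Delta^2}{v^2}\sum_j\frac{x_j}{w_j}\cdot\frac{p_{j,k}}{w_j}\le\frac{9\Delta^2}{v}\cdot\frac\kappa{144\Delta}<\frac\kappa{16}.$$
This is a contradiction, so every node of $\mathcal K\setminus Z$ has load at most $\Delta$. Therefore
$$\Gamma(\Delta)\le\langle a,w\rangle+c|Z|=\frac{6A+144X}\kappa+c|Z|\lesssim R.$$
Taking the supremum over $\Delta$ proves the lower bound.

**Upper bound.** By Theorem 2, it suffices to show that $\mathcal C_n(M')\lesssim\mathcal C_n(M)$ for every promotion $M'$. Let $s$ be its added influence. Every influence, gap and load changes by at most $s$.

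A scale $\Delta'$ that is relevant for $M'$ satisfies $\Delta'\ge\kappa s/2$. Put $\Delta=\Delta'+s\lesssim\Delta'$. Every node with gap at most $\Delta'$ in $M'$ has gap at most $\Delta$ in $M$.

If $\Delta\le r$, then $\Delta$ is relevant for $M$. The prices for $(M',\Delta')$ satisfy $a'_j\lesssim a_j$ and $c'\lesssim c$. A load of at most $\Delta$ under $(M,w)$ becomes a load of at most $\Delta'$ under $(M',(2\Delta/\Delta')w)$. Thus $\Gamma_{M'}(\Delta')\lesssim\Gamma_M(\Delta)$, and also $n\Delta'\le n\Delta$.

If $\Delta>r$, then $r'_\star\le4r\lesssim\Delta'$. By (3) and (2),
$$\min\big(n\Delta',\Gamma_{M'}(\Delta')\big)\lesssim\min(nr,d)\le\mathcal C_n(M).\qquad∎$$

## C Proof of Corollary 1

Write $n'=\min(n,d)$.

**Upper bound.** By Definition 1 and (3),
$$\min(n\Delta,\Gamma(\Delta))\le\min\big(n\Delta,\ d(\Delta+r/\Delta),\ 2r^2d/\Delta^2\big).$$
For $\Delta\le\sqrt r$, this is at most $\sqrt{2rnd}$. For $\Delta>\sqrt r$, it is at most
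$$2\min(n'\Delta,r^2d/\Delta^2)\le2(rn')^{2/3}d^{1/3}.$$
It is also at most $rn$. Now apply Theorem 2.

**Lower bound.** Let $J$ be a set of $\lfloor d/2\rfloor$ nodes and $H$ its complement. Put probability $0$ within $J$ and $p=r/(4d)$ everywhere else. Then $r_\star=r/4\ge4$, the nodes of $H$ are optimal, and those of $J$ have gap $p|J|$. Every scale in $(0,r_\star]$ is relevant, and every promotion has largest influence at most $r$.

If a node of $H$ has load at most $\Delta$, Cauchy–Schwarz gives $\sum_{j\in J}w_j\ge p|J|^2/\Delta$. In that case
$$\langle a,w\rangle\ge\frac{p^2|J|^3}{\Delta^2}\ge\frac{r_\star^2d}{27\Delta^2}.$$
Otherwise, all nodes of $H$ are charged the price $c$. Hence, for every $\Delta\in(0,r_\star]$,
$$\mathcal C_n(M)\ge\tfrac1{27}\min\big(n\Delta,\ d(\Delta+r_\star/\Delta),\ r_\star^2d/\Delta^2\big).$$
If $nr_\star\le d$, then (2) gives $\mathcal C_n(M)\ge nr_\star$. Otherwise, both $\Delta=\sqrt{r_\star d/n}$ and $\Delta=(r_\star^2d/n')^{1/3}$ are at most $r_\star$. They give lower bounds of order $\sqrt{rnd}$ and $(rn')^{2/3}d^{1/3}$ respectively. Theorem 3 with $\kappa=1/2$ completes the proof. ∎
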